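# Principal components under arbitrary missingness patterns at the complete-data rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for Principal Component Analysis with missing data usually require that every pair of variables is observed together, that the eigenvectors are incoherent, or that a good initial value is available. We remove these requirements in the Gaussian spiked model. The observation pattern may have any distribution, provided that it is independent of the data. For one spike, a polynomial-time method estimates the law of an incomplete row with squared Hellinger error $p/n$, up to one logarithmic factor. For an $s$-sparse spike the rate is $\min(s^2,p)/n$. For $r$ spikes, the truncated excess reconstruction error is of order $r\sqrt{p/n}$. None of these rates can be improved by more than logarithmic factors even with complete data, where for the sparse rate we assume polynomial time and the planted clique conjecture. The signal strength enters only through the logarithm. The resulting bound for the first principal component vanishes with the noise and allows most pairs of variables never to be observed together.

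## 1 Introduction

### 1.1 Background and Motivation

The data sets to which Principal Component Analysis (PCA) is applied are seldom complete, and their gaps are seldom scattered evenly. Questionnaires are split into modules, pooled studies measure different panels of genes, and sensors fail in groups. Some pairs of variables are then recorded together rarely, and others never.

The usual remedy is a bias correction. Each entry of the zero-filled sample covariance matrix is divided by the probability that the corresponding pair is observed. Elsener and van de Geer (2018) pass this matrix to a convex relaxation of sparse PCA and refine the result by a nonconvex step.

The correction has two limitations. Its bounds are governed by the rarest pair, and it is undefined if some pair is never seen. Moreover, the random pattern acts as a noise proportional to the signal, so that the error persists even for noiseless data (Zhu et al., 2019). The likelihood has neither defect, but it is not concave. This raises the question whether irregular missingness carries a computational price.

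We study rows with law $\mathcal N(0,\Sigma_0)$, where $\Sigma_0=I_p+B$ and $0\preceq B\preceq\kappa I_p$. Of each row we see the coordinates in a random set $\Omega$, which is independent of the row. Nothing is assumed or known about the law of $\Omega$. We treat three cases:

i) one spike, $B=\beta\beta^T$;

ii) $r$ spikes, also under known linear distortions of the rows;

iii) spikes supported on $s$ unknown coordinates.

In this generality $B$ need not be identifiable. We therefore first estimate the law of the observed data, and denote the squared Hellinger error by $H^2$. Throughout, $L=\log(2np\kappa)$. Our main result is a polynomial-time estimator for case i) with

$$
H^2=\mathcal O_{\mathbb P}\Big(\frac{pL}{n}\Big). \tag{1.1}
$$

Up to $L$, this is the minimax rate for complete data. In case iii), $p$ can be replaced by $s^2$. In case ii), both $H^2$ and the excess reconstruction error on a new row, truncated at one, are of order $r\sqrt{pL/n}$. For fixed rank, a sample size nearly linear in $p$ is thus sufficient for every pattern.

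For the estimator $\hat u$ of the first principal component we obtain

$$
\sin^2\angle(\hat u,\beta)=\mathcal O_{\mathbb P}\Big(\frac{pL}{n\gamma\|\beta\|_2^2}\Big). \tag{1.2}
$$

Here $\gamma$ is a spectral gap that measures how well the pattern connects the coordinates of $\beta$. For a sparse spike, $p$ in (1.2) can be replaced by $s$ once $n\gtrsim s^2L/\gamma^2$.

### 1.2 Related literature

Bias corrections were analyzed by Loh and Wainwright (2012) for regression and by Lounici (2013) for sparse PCA. Cai et al. (2019) and Yan et al. (2021) give refined results for uniform sampling and incoherent eigenvectors. Lee et al. (2023) study support recovery from a symmetric matrix observed on a fixed graph.

The work closest to ours in its aim is Zhu et al. (2019). Their primePCA method is designed for heterogeneous patterns. Its convergence is proved for noiseless data, under incoherence and from an accurate initial value.

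In matrix completion, arbitrary sampling distributions are covered by Foygel et al. (2011) and Hazan et al. (2012). Their bounds decay as $n^{-1/2}$ and grow with the size of the entries. Kelner et al. (2023) dispense with incoherence for partial completion, but sample uniformly. We know of no earlier polynomial-time guarantee of the form (1.1). Patterns that depend on the data lead to different questions, see Verchand et al. (2026).

Several of our tools are borrowed. Row-by-row subspace updates from incomplete data appear in Balzano et al. (2010). The log-determinant potential is familiar from online learning (Jain et al., 2008; Christiano, 2014). We also use exponential weights in the manner of Cover (1991), the online Newton step of Hazan et al. (2007), and two-stage screening as in Johnstone and Lu (2009) and Birnbaum et al. (2013).

The new step behind (1.1) is to learn the direction and the length of the observed part of $\beta$ separately. The noise in the direction can be absorbed by shrinking the non-leading eigenvalues of the current fit. The squared length is linear in the $p$ numbers $\beta_j^2$, and can be forecast by a second learner.

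### 1.3 Organization of the paper

Section 2 describes the procedures. Section 3 analyzes them for any fixed sequence of patterns. Section 4 derives the statistical consequences, and Section 5 lists what remains open. The proofs are in the appendix.

## 2 Methodology

We observe $Y_i=A_iZ_i+\xi_i$ for $i=1,\dots,n$.

**Assumption 1.** The signals $Z_i\sim\mathcal N(0,B)$ and the standard normal vectors $\xi_i$ are independent. A number $\kappa\ge1$ with $B\preceq\kappa I$ is known. The matrices $A_i$ are known and independent of all signals and noise. They have at most $p$ rows and operator norm at most one.

Missing data correspond to the case where $A_i$ selects the coordinates in a set $\Omega_i$. More generally, we call $A$ *entrywise* if $A^TA$ is diagonal. This also covers known multiplicative factors and known unequal noise variances.

Both algorithms below read each row once. They maintain a positive definite estimate $S$ of $B$, starting from $S_1=\kappa I$. We write $S_i$ for the estimate before row $i$ is read. For the current row $(A,y)$ put

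$$
M=ASA^T,\qquad N=ABA^T,
$$

and let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $M$. Rows with $A=0$ are skipped. Given $G_1,G_2\succeq0$, the *basic move* $S\mapsto S^+$ is

$$
S'=S+SA^TG_1yy^TG_1AS,\qquad (S^+)^{-1}=(S')^{-1}+A^TG_2A. \tag{2.1}
$$

**Algorithm 1** (rank $r$, tuning parameters $0<\tau\le1$ and $K\ge48$). Define

$$
V=(M+\tau I)^{-1},\quad W=V^{1/2}(M+I)^{-1/2},\quad k=\sum_{l}\frac{\lambda_l}{\lambda_l+\tau},\quad k_\perp=\sum_{l>r}\frac{\lambda_l}{\lambda_l+\tau}.
$$

Apply (2.1) with

$$
\eta=\min\Big(\frac{\tau}{K^2r},\frac1{Kk}\Big),\qquad G_1=\sqrt\eta\,W,\qquad G_2=\eta(1+K\eta k)V.
$$

For one spike we refine this method. The refinement involves absolute constants $\alpha,\delta_0,\zeta,\eta_0,K_0$, which are fixed in the proofs. Let $(\lambda,u)$ be the leading eigenpair of $M$, and put

$$
\bar\lambda=\frac{\lambda}{1+\lambda},\quad \varepsilon=\operatorname{tr}M-\lambda,\quad P_\perp=I-uu^T,\quad y_1=u^Ty,\quad y_\perp=P_\perp y.
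$$

A round is *regular* if $\varepsilon\le\delta_0\bar\lambda$. Let $\varphi$ be the Huber function, equal to $t^2$ for $|t|\le1$ and to $2|t|-1$ otherwise.

**Algorithm 2** (one spike, entrywise $A_i$). Besides $S$, keep a probability density $f$ on $[0,\kappa]^p$, initially uniform. If the round is not regular, make one step of Algorithm 1 with $r=\tau=1$ and $K=57/\delta_0$.

If the round is regular, let $m$ be the mean under $f$ of $\theta_A(v)=\sum_j(A^TA)_{jj}v_j$. Make one of the following moves, each with probability $1/3$.

a) *Shear.* Set $S^+=TST^T$, where
$$T=I+SA^Tzu^TA,\qquad z=\frac{\zeta\,y_1\mathbf 1\{y_1^2\le1+\lambda\}}{1+\lambda}\,y_\perp .$$

b) *Tail.* Apply (2.1) with $G_1=\sqrt\zeta P_\perp$ and $G_2=\zeta(1+\delta_0\bar\lambda)P_\perp$.

c) *Scale.* Set
$$(S^+)^{-1}=S^{-1}-\frac{\alpha\zeta\chi}{1+\lambda}A^Tuu^TA,\qquad \chi=\min\Big(1,\frac{m-\lambda}{1+\lambda}\Big).$$

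At the end of a regular round, multiply $f$ by $e^{-\eta_0\ell(v)}$ and normalize. Here

$$
\ell(v)=\varphi\Big(\frac{\theta_A(v)-m}{1+m}\Big)-K_0\,\psi\,\frac{\theta_A(v)-m}{1+m},\qquad \psi=\operatorname{sign}\big(y_1^2-m_0(1+m)\big),
$$

and $m_0$ is the median of the $\chi^2_1$ distribution.

The density $f$ remains log-concave, and $1+m$ is needed only to relative accuracy $1/n$. It can therefore be computed by sampling, in time polynomial in $n$, $p$ and $\log\kappa$ (Lovász and Vempala, 2006). We treat eigendecompositions and convex projections as polynomial-time operations on real numbers.

**Losses.** Let $h^2(S;A)$ be one minus the Hellinger affinity of $\mathcal N(0,I+M)$ and $\mathcal N(0,I+N)$. Define

$$
D_\tau=\|W^{1/2}(N-M)W^{1/2}\|_F^2,\qquad e(S;A)=\operatorname{tr}\big((I-P)N\big),
$$

where $P$ projects onto the $r$ leading eigenvectors of $M$. The quantity $e(S;A)$ is the excess of $\mathbb E\|y-Py\|_2^2$ over its value for the best projection of rank $r$.

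If $t_l$ are the eigenvalues of $(I+M)^{-1}(I+N)$, the affinity is $\prod_l(2\sqrt{t_l}/(1+t_l))^{1/2}$ and $D_1=\sum_l(t_l-1)^2$. Hence

$$
c\min(1,D_1)\le h^2\le C\min(1,D_1). \tag{2.2}
$$

Here and below, $c$ and $C$ are positive absolute constants. For one spike we use the stronger loss

$$
\mathcal L(S;A)=\min(1,\ D_1+k\,k_\perp),
$$

in which $k$ and $k_\perp$ are computed with $r=\tau=1$.

## 3 Results for deterministic patterns

In this section $A_1,\dots,A_n$ are arbitrary and fixed. The analysis follows the potential

$$
\Phi(S)=\operatorname{tr}(S^{-1}B)+\log\det S .
$$

The *drift* of a move is the expectation of $\Phi(S^+)-\Phi(S)$ given the past.

### 3.1 Several spikes

**Lemma 3.1.** *Let $a=\operatorname{tr}(G_1NG_1(I+N))$ and $q=\operatorname{tr}(G_1MG_1(I+N))$. The drift of (2.1) is at most*

$$
-\frac{a}{1+3q}+q+\operatorname{tr}\big(G_2(N-M)\big)+\tfrac12\operatorname{tr}\big((G_2M)^2\big).
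$$

**Lemma 3.2.** *If $B$ has rank at most $r$, the drift of a step of Algorithm 1 is at most*

$$
-\tfrac14\min(1,\eta D_\tau)-\eta^2k\,(Kk_\perp-18k).
$$

Lemma 3.2 holds at every $S\succ0$. For this reason no initial estimator is needed.

**Theorem 3.1.** *Let Assumption 1 hold and let $B$ have rank at most $r$. Algorithm 1 with $K=48$ and $\tau=\min(1,\sqrt{pL/n})$ satisfies*

$$
\frac1n\sum_{i=1}^n\mathbb E\Big[h^2(S_i;A_i)+\min\big(1,e(S_i;A_i)\big)\Big]\le Cr\sqrt{\frac{pL}{n}} .
$$

### 3.2 One spike

The positive term $18\eta^2k^2$ in Lemma 3.2 causes the square root in Theorem 3.1. Algorithm 2 is designed to remove it.

Let $B=\beta\beta^T$. In a regular round, write $A\beta=\beta_\parallel u+\beta_\perp$ with $\beta_\perp\perp u$, and put

$$
x=\beta_\parallel^2,\quad b=\|\beta_\perp\|_2^2,\quad \rho=\frac{1+x}{1+\lambda},\quad \rho'=\frac{1+x}{1+m},\quad F=\varphi(\rho-1),\quad F'=\varphi(\rho'-1).
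$$

The next lemma shows that the length is forecast well if the direction is nearly right.

**Lemma 3.3.** *For suitable $K_0$ and $\eta_0$ there is an absolute constant $C_*$, not depending on $\alpha,\delta_0,\zeta$, such that*

$$
\mathbb E\sum_{\rm regular}F'\le C_*\,\mathbb E\sum_{\rm regular}\varphi(b)+CpL .
$$

Conversely, the matrix $S$ improves if the forecast is nearly right.

**Lemma 3.4.** *For every $\alpha\in(0,1]$ there are $\delta_0,\zeta\in(0,1/8]$, depending only on $\alpha$, such that the drift in a regular round is at most*

$$
\frac\zeta3\Big[-\frac{\varphi(b)}{24}-\frac{\alpha F}{16}-\delta_0\bar\lambda b-\frac{\delta_0\bar\lambda\varepsilon}{4}+264\,\alpha F'\Big].
$$

The gain $\varphi(b)/24$ does not involve $\alpha$. The two lemmas can therefore be combined by taking $\alpha$ small.

**Theorem 3.2.** *Let Assumption 1 hold with $B=\beta\beta^T$ and entrywise $A_i$. Algorithm 2 satisfies*

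$$
\sum_{i=1}^n\mathbb E\,\mathcal L(S_i;A_i)\le CpL .
$$

## 4 Applications

From now on $A_1,\dots,A_n$ are independent copies of a random matrix $A$ with an arbitrary law. We put

$$
H^2(S)=\mathbb E_A\,h^2(S;A),\qquad R(S)=\mathbb E_A\,\mathcal L(S;A).
$$

Then $H^2(S)$ is the squared Hellinger distance between the fitted and the true law of $(A,Y)$. The estimator is $\hat S=S_i$, with $i$ drawn uniformly from $\{1,\dots,n\}$.

### 4.1 PCA with an arbitrary missingness pattern

Since $S_i$ is independent of $A_i$, Theorems 3.1 and 3.2 give the following corollary.

**Corollary 4.1.** *For one spike and entrywise $A$, Algorithm 2 gives*

$$
\mathbb E H^2(\hat S)\le C\,\mathbb E R(\hat S)\le C\frac{pL}{n}.
$$

*For $r$ spikes and any $A$, Algorithm 1 gives*

$$
\mathbb EH^2(\hat S)+\mathbb E\min\big(1,e(\hat S;A)\big)\le Cr\sqrt{\frac{pL}{n}} .
$$

**Remark 1.** Suppose that the data are complete and that $B$ is $\theta$ times a projection of rank $r\le p/2$. Every subspace estimator then has worst-case risk

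$$
\mathbb E\|\sin\Theta\|_F^2\ge c\,r\min\Big(1,\frac{p(1+\theta)}{n\theta^2}\Big)
$$

(Cai et al., 2013). For $r=\theta=1$, the squared Hellinger distance between two such models is comparable to $\|\sin\Theta\|_F^2$. The minimax Hellinger risk is therefore at least $c\min(1,p/n)$. For $\theta=\min(\sqrt{p/n},1/r)$ we have $e=\theta\|\sin\Theta\|_F^2\le1$, which gives the lower bound $c\min(1,r\sqrt{p/n})$. So the first bound of Corollary 4.1 and the reconstruction bound are optimal up to logarithms.

### 4.2 The first principal component

Let $A$ select the coordinates in $\Omega$, and let $B=\beta\beta^T\ne0$. Write $P_\Omega$ for the coordinate projection and $\beta_\Omega=P_\Omega\beta$. Put

$$
\theta=\|\beta\|_2^2,\quad \theta_\Omega=\|\beta_\Omega\|_2^2,\quad w_\Omega=\frac{\theta_\Omega}{1+\theta_\Omega},\quad \Lambda_\Omega=\frac{\theta_\Omega P_\Omega-\beta_\Omega\beta_\Omega^T}{1+\theta_\Omega}.
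$$

The matrix $\Lambda_\Omega$ is the Fisher information of one row for perturbations of $\beta$ orthogonal to $\beta_\Omega$. Fix a set $J\supseteq\operatorname{supp}\beta$ with at least two elements, and define

$$
\gamma(t)=\inf\big\{v^T\,\mathbb E[\mathbf 1_{\mathcal E}\Lambda_\Omega]\,v\big\}.
$$

The infimum is over unit vectors $v\perp\beta$ supported on $J$, and over sets $\mathcal E$ of patterns with probability at least $1-t$.

**Lemma 4.1.** *Let $S\succeq0$ be supported on $J\times J$ and satisfy $R(S)\le t$. Its leading eigenvector $\hat u$ satisfies*

$$
\sin^2\angle(\hat u,\beta)\le\frac{Ct}{\theta\,\gamma(16t)} .
$$

With $J=\{1,\dots,p\}$, Markov's inequality yields (1.2).

**Corollary 4.2.** *With probability at least $0.99$, the leading eigenvector of the output of Algorithm 2 satisfies*

$$
\sin^2\angle(\hat u,\beta)\le\frac{CpL}{n\,\theta\,\gamma(CpL/n)} .
$$

**Remark 2.** Lagrange's identity gives

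$$
v^T\Lambda_\Omega v=\frac1{1+\theta_\Omega}\sum_{j<l,\ j,l\in\Omega}(v_j\beta_l-v_l\beta_j)^2 .
$$

If every pair is observed with probability at least $\pi\ge2t$, then $\gamma(t)\ge\pi\theta/(2+2\theta)$. For $n\ge CpL/\pi$ the error is therefore at most

$$
C\,\frac{(1+\theta)\,pL}{\theta^2\pi n}.
$$

No incoherence of $\beta$ is needed, and apart from $L$ the bound decays as $1/\theta$.

Far fewer pairs suffice. Let $\Gamma$ be the graph on $J$ of the pairs observed with probability at least $\pi\ge2t$, and let $\lambda_\Gamma$ be its algebraic connectivity. The same identity gives

$$
\gamma(t)\ge\frac{\pi\lambda_\Gamma}{2(1+\max_\Omega\theta_\Omega)}\cdot\frac{\min_{j\in J}\beta_j^4}{\max_{j\in J}\beta_j^2}.
$$

If no $\beta_j$ with $j\in J$ vanishes, this is positive for every connected $\Gamma$.

### 4.3 Sparse PCA with an arbitrary missingness pattern

Let $A$ again select coordinates, and let $B$ be supported on $J\times J$ for an unknown set with $|J|\le s$. Each step below uses a fresh batch of $n$ rows. At most seven batches are needed, which affects only the constants.

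1. Let $n_j$ be the number of rows in which $j$ is observed. Let $J_1$ consist of all $j$ with $\sum_iY_{ij}^2>n_j+2\sqrt{3Ln_j}+6L$.
2. Estimate the covariance on $J_1$ by the recursion of Lemma A.1. It returns a matrix $\tilde T$ and a family $\mathcal G$ of patterns on which $\tilde T$ is reliable.
3. Put $O_i=\Omega_i\cap J_1$ and $\phi_i=\tilde T_{O_i}^{-1}Y_{i,O_i}$, padded with zeros to dimension $d=|J_1|$. For each $j\notin J_1$, regress $Y_{ij}$ on $\phi_i$ over the rows with $j\in\Omega_i$ and $\Omega_i\in\mathcal G$. Add $j$ to $J_1$ if the fitted sum of squares exceeds $2d+9L$. Call the enlarged set $\hat J$.
4. Estimate $B$ on $\hat J\times\hat J$ and set the other entries to zero. Use Algorithm 2 for one spike, and Lemma A.1 otherwise.

**Theorem 4.1.** *For $B$ of any rank, the output satisfies $\mathbb EH^2(\hat S)\le Cs^2L/n$. For one spike, also $\mathbb ER(\hat S)\le Cs^2L/n$.*

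**Remark 3.** For one spike we have now reached the rate $\min(s^2,p)L/n$. Brennan and Bresler (2019) show that, under the planted clique conjecture, a sparse spike of strength $\theta=\tilde o(s/\sqrt n)$ cannot be detected from complete data in polynomial time when $s=o(\sqrt{\min(p,n)})$. Such a spike has squared Hellinger distance of order $\theta^2$ from pure noise, so an estimator with risk $o(\theta^2)$ would detect it. Under that conjecture, the rate is thus optimal for polynomial time up to logarithms.

For the eigenvector, a second pass reduces $s^2$ to $s$, as in the two-step scheme of Elsener and van de Geer (2018). Let $\hat u$ be the leading eigenvector of $\hat S$. Repeat Steps 2–4 with $\hat J$ in place of $J_1$, using the single regressor $\hat u^T\phi_i$ and $d=1$. Let $\tilde u$ be the leading eigenvector of the result.

**Theorem 4.2.** *There are absolute constants $C_1,C_2$ with the following property. Let $B=\beta\beta^T$ and $\gamma=\gamma(C_1s^2L/n)$. If $n\ge C_2s^2L/\gamma^2$, then with probability at least $0.9$,*

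$$
\sin^2\angle(\tilde u,\beta)\le\frac{CsL}{n\theta\gamma}.
$$

## 5 Discussion

For the first principal component, an irregular observation pattern does not worsen the Hellinger rate that is attainable in polynomial time, apart from a logarithm. The pattern matters only when this rate is converted into an error for the eigenvector. For the reconstruction error, the same conclusion holds at every rank.

Several questions remain open. For $r\ge2$ we do not know whether the Hellinger rate $rp/n$ is attainable in polynomial time. Our argument uses that a single nonzero eigenvalue equals the trace, and this has no analogue at higher rank. We do not claim that the sample size in Theorem 4.2 depends optimally on $\gamma$. The noise level is assumed known, and unobserved multiplicative noise is not covered. Finally, the constants and the sampling step in Algorithm 2 were chosen for the proof, and a practical version would have to replace them.

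## A Proofs

We first note that for both algorithms

$$
\Phi(S_1)-\mathbb E\Phi(S_{n+1})\le CpL. \tag{A.1}
$$

Indeed, $\Phi(S_1)\le p+p\log\kappa$ and $\Phi(S)\ge-p\log\|S^{-1}\|$. A basic move or a scale move increases $\|S^{-1}\|$ by at most one. Since $u^TMz=0$, a shear has $\det T=1$ and

$$
(S^+)^{-1}=S^{-1}-A^T(zu^T+uz^T)A+(z^TMz)A^Tuu^TA. \tag{A.2}
$$

It therefore increases $\|S^{-1}\|$ by at most $1+\|y\|_2^2$. Jensen's inequality gives (A.1).

### A.1 Proofs of the results in Subsection 3.1

*Proof of Lemma 3.1.* Put $a(y)=y^TG_1NG_1y$ and $q(y)=y^TG_1MG_1y$. Their means are $a$ and $q$. By the Sherman–Morrison formula,

$$
\Phi(S')-\Phi(S)=-\frac{a(y)}{1+q(y)}+\log(1+q(y)).
$$

Nonnegative Gaussian quadratic forms satisfy $\mathbb E[a(y)q(y)]\le3aq$. By the Cauchy–Schwarz inequality,

$$
\mathbb E\frac{a(y)}{1+q(y)}\ge\frac{a^2}{\mathbb E[a(y)(1+q(y))]}\ge\frac a{1+3q}.
$$

Also $\mathbb E\log(1+q(y))\le q$. Since $S'\succeq S$,

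$$
\Phi(S^+)-\Phi(S')\le\operatorname{tr}(G_2N)-\log\det\big(I+G_2^{1/2}MG_2^{1/2}\big).
$$

It remains to use $\log(1+t)\ge t-t^2/2$ for $t\ge0$. ∎

*Proof of Lemma 3.2.* Write $D=D_\tau$, $t=\eta k\le1/K$, $\mu=Kt\le1$ and $\Delta=\operatorname{tr}(V(N-M))$. Consider the inner product $\langle X,X'\rangle=\operatorname{tr}(WXWX')$. We have $D=\langle N-M,N-M\rangle$, $\langle M,M\rangle\le k$ and $W(I+M)W=V$. Therefore

$$
a-q=\eta(\Delta+D),\qquad q=\eta\big(k+\langle M,N-M\rangle\big)\le t+\sqrt{t\eta D}. \tag{A.3}
$$

The matrix $V^{1/2}NV^{1/2}$ has rank at most $r$. The Hoffman–Wielandt inequality and the relation $V\preceq W/\sqrt\tau$ between commuting matrices give

$$
\Delta\le\sqrt r\,\|V^{1/2}(N-M)V^{1/2}\|_F-k_\perp\le\sqrt{rD/\tau}-k_\perp .
$$

By the choice of $\eta$, this implies $\eta\Delta\le\sqrt{\eta D}/K-\eta k_\perp$.

Put $\bar q=3q/(1+3q)$ and $g=\eta D/(1+3q)$. By Lemma 3.1 and (A.3), the drift is at most

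$$
-g+(\mu+\bar q)\,\eta\Delta+q\bar q+2t^2 .
$$

From (A.3) we get $q\bar q\le6t^2+6tg$. Since $1+3q\le2+6q\bar q$, we also have $(\mu+\bar q)^2(1+3q)\le4\mu^2+18q\bar q$. Hence

$$
(\mu+\bar q)\frac{\sqrt{\eta D}}K\le\frac g4+\frac{4\mu^2+18q\bar q}{K^2}\le\frac g4+4t^2+q\bar q .
$$

The drift is thus at most

$$
-\big(\tfrac34-12t\big)g+18t^2-\mu\eta k_\perp .
$$

Finally, $t\le1/48$, and (A.3) gives $g\ge\frac12\min(1,\eta D)$. ∎

*Proof of Theorem 3.1.* We may assume that $pL\le n$. Let $\eta_*=\tau/(48^2r)$. Since $k_\perp\ge k-r$, we have $k(48k_\perp-18k)\ge6k^2-24r^2$. In each round, either $\eta=\eta_*$ or $\eta k=1/48$. In both cases Lemma 3.2 bounds the drift by

$$
-c\,\eta_*\min(1,D_\tau)+24\eta_*^2r^2 .
$$

Summing and using (A.1),

$$
\frac1n\sum_i\mathbb E\min(1,D_\tau)\le Cr\Big(\frac{pL}{n\tau}+\tau\Big)\le Cr\tau .
$$

Since $D_1\le D_\tau$, the Hellinger bound follows from (2.2).

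For the reconstruction error it suffices to show that $D=D_\tau<1/4$ implies $e\le2r\tau+6D$. The eigenvalues of $W^{1/2}MW^{1/2}$ are $f_l=\lambda_lW_l$, where $W_l=((\lambda_l+\tau)(\lambda_l+1))^{-1/2}$. They are increasing functions of $\lambda_l$. By the Eckart–Young theorem, $\sum_{l>r}f_l^2\le D$. It follows that $\lambda_{r+1}\le1$, and so $1/W_l\le2(f_l+\sqrt\tau)$ for $l>r$.

Let $\tilde N$ be the block of $W^{1/2}NW^{1/2}$ with indices $l>r$, in the eigenbasis of $M$. It is positive semidefinite, has rank at most $r$, and satisfies $\|\tilde N\|_F\le2\sqrt D$. Therefore

$$
e=\sum_{l>r}\frac{\tilde N_{ll}}{W_l}\le4D+4\sqrt{r\tau D}\le2r\tau+6D .
$$

∎

### A.2 Proofs of the results in Subsection 3.2

*Proof of Lemma 3.3.* Let $v^*=(\beta_j^2)_{j\le p}$. Since $A$ is entrywise, $\theta_A(v^*)=\|A\beta\|_2^2=x+b$.

We first bound $-\ell(v^*)$ from below in mean. Given the past, $y_1\sim\mathcal N(0,1+x)$. So $\psi$ has mean

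$$
\Psi(\rho')=2\,\mathbb P(\rho'\chi_1^2>m_0)-1 .
$$

The function $\Psi$ is smooth, increasing and bounded, with $\Psi(1)=0$ and $\Psi'(1)>0$. Hence $\Psi(\rho')(\rho'-1)\ge c_0F'$ and $|\Psi(\rho')|\le C\min(1,|\rho'-1|)$ for an absolute $c_0>0$. Set $K_0=4/c_0$.

Now $(\theta_A(v^*)-m)/(1+m)=\rho'-1+b'$ with $0\le b'\le b$. Moreover,

$$
\varphi(\rho'-1+b')\le2F'+2\varphi(b),\qquad K_0|\Psi(\rho')|\,b\le F'+C\varphi(b).
$$

Consequently,

$$
\mathbb E[-\ell(v^*)\mid\text{past}]\ge F'-C_*\varphi(b). \tag{A.4}
$$

Next we bound the sum of the $-\ell(v^*)$ from above. Let $v$ have density $f$, and put $U=(\theta_A(v)-m)/(1+m)$. This variable is log-concave, with $U\ge-1$ and $|\mathbb E_fU|\le1/n$. Hence $\mathbb E_f|U|\le3$. Borell's lemma (Borell, 1974) states that $(\mathbb E_f|U|^j)^{1/j}\le Cj\,\mathbb E_f|U|$ for $j\ge1$. Together with Jensen's inequality it gives

$$
\mathbb E_f\big[U^2e^{c|U|}\big]\le C(\mathbb E_f|U|)^2\le C\,\mathbb E_f\varphi(U).
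$$

We have $|\ell|\le(K_0+2)|U|$ and $e^t\le1+t+t^2e^{|t|}$. For a small absolute $\eta_0$ and either value of $\psi$, it follows that

$$
\mathbb E_fe^{-\eta_0\ell}\le1-\eta_0\mathbb E_f\varphi(U)+\frac{\eta_0K_0}n+C\eta_0^2\,\mathbb E_f\varphi(U)\le1+\frac1n .
$$

Multiplying over the regular rounds,

$$
\kappa^{-p}\int_{[0,\kappa]^p}\exp\Big(-\eta_0\sum\ell(v)\Big)dv\le3 .
$$

On a subcube of side $1/(np)$ that contains $v^*$, we have $\sum\ell(v)\le\sum\ell(v^*)+K_0+2$. Thus $-\sum\ell(v^*)\le CpL$, and (A.4) yields the claim.

If the means $m$ are obtained by sampling, let the total probability of missing the required accuracy be at most $1/(n\kappa)$. Since $-\sum\ell(v^*)\le Cn\kappa$ always, this adds only a constant. ∎

*Proof of Lemma 3.4.* Assume that $\delta_0\le1$ and $\zeta\le1/16$. We use $\varepsilon\le\delta_0\bar\lambda$ and $\beta_\perp^TM\beta_\perp\le\varepsilon b$ throughout.

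Call the round *matched* if $\lambda/2\le x\le2\lambda$. In an unmatched round $|\rho-1|\ge\bar\lambda/2$, and therefore

$$
\bar\lambda b\le\bar\lambda^2+\varphi(b)\le4F+\varphi(b),\qquad \frac{x\varepsilon}{1+\lambda}\le3\bar\lambda|\rho-1|\le6F. \tag{A.5}
$$

*Shear.* By (A.2), the potential changes by $-2\beta_\parallel\beta_\perp^Tz+x\,z^TMz$. Given $y_1$, the vector $y_\perp$ is normal with mean $\beta_\perp\beta_\parallel y_1/(1+x)$ and covariance $P_\perp+\beta_\perp\beta_\perp^T/(1+x)$. On the event $y_1^2\le1+\lambda$, this gives

$$
\mathbb E[y_\perp^TMy_\perp\mid y_1]\le\varepsilon+\frac{2\varepsilon b(1+\lambda)}{1+x}.
$$

Put $\nu=\mathbb E[y_1^2\mathbf 1\{y_1^2\le1+\lambda\}]/(1+\lambda)\le1$. The drift is at most

$$
-2\zeta\nu\frac{xb}{1+x}+\zeta^2\nu\Big(\frac{x\varepsilon}{1+\lambda}+\frac{2\varepsilon xb}{1+x}\Big)\le-\zeta\nu\frac{xb}{1+x}+\zeta^2\frac{x\varepsilon}{1+\lambda}.
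$$

In a matched round, $\rho\in[1/2,2]$, so that $\nu\ge c$. Also $x/(1+x)\ge\bar\lambda/2$. For an absolute $c_1>0$, the drift is therefore at most

$$
\zeta(-c_1\bar\lambda b+2\zeta\bar\lambda\varepsilon)\ \text{ if matched},\qquad 6\zeta^2F\ \text{ otherwise}. \tag{A.6}
$$

*Tail.* Put $\mu=\delta_0\bar\lambda$. In Lemma 3.1 we have $a=\zeta b(1+b)$ and $q\le\zeta\varepsilon(1+b)$. The drift is at most

$$
-\zeta b\,\frac{b-3q}{1+3q}+\zeta(\varepsilon+\mu)b-\zeta\mu\varepsilon+2\zeta^2\varepsilon^2 .
$$

Since $3q\le\varepsilon+b/2$, the fraction is at least $b/(4+4b)-\varepsilon$. Also $b^2/(1+b)\ge\varphi(b)/3$. The drift is thus at most

$$
\zeta\Big(-\frac{\varphi(b)}{12}+3\delta_0\bar\lambda b-\frac{\delta_0\bar\lambda\varepsilon}2\Big). \tag{A.7}
$$

*Scale.* Since $|\alpha\zeta\chi\bar\lambda|\le1/2$, the new matrix is positive definite. The potential changes by

$$
-\alpha\zeta\chi\frac x{1+\lambda}-\log(1-\alpha\zeta\chi\bar\lambda)\le-\alpha\zeta\chi(\rho-1)+\alpha^2\zeta^2\chi^2 .
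$$

We compare $\chi=\min(2,\rho/\rho')-1$ with $\chi_0=\min(2,\rho)-1$. The latter satisfies $\chi_0(\rho-1)\ge F/2$ and $\chi_0^2\le F$. The difference $d=|\chi-\chi_0|$ vanishes unless $\rho\le2\max(1,\rho')$. In that case there are two possibilities.

- If $\rho'\in[1/2,2]$, then $d\le8\sqrt{F'}$ and $|\rho-1|\le2\sqrt F$.
- Otherwise $F'\ge\max(1,\rho')/4$, while $d\le2$ and $|\rho-1|\le8F'$.

Either way, $d^2\le64F'$ and $d\,|\rho-1|\le F/4+256F'$. Hence $\chi(\rho-1)\ge F/4-256F'$ and $\chi^2\le2F+128F'$. The change is at most

$$
\alpha\zeta\Big(-\frac F8+264F'\Big). \tag{A.8}
$$

*Conclusion.* Choose $\delta_0=\min(c_1/4,\alpha/512)$ and $\zeta=\delta_0/8$, and average (A.6), (A.7) and (A.8). In a matched round, the term $-c_1\bar\lambda b$ absorbs $4\delta_0\bar\lambda b$, and $2\zeta\bar\lambda\varepsilon=\delta_0\bar\lambda\varepsilon/4$. In an unmatched round, (A.5) gives

$$
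4\delta_0\bar\lambda b+6\zeta F\le\frac{\alpha F}{16}+\frac{\varphi(b)}{24}.
$$

The stated bound follows in both cases. ∎

*Proof of Theorem 3.2.* Choose $\alpha\le1$ with $264\,\alpha C_*\le1/48$, and take $\delta_0,\zeta$ from Lemma 3.4.

In a round that is not regular, $k_\perp\ge\varepsilon/(1+\varepsilon)\ge\delta_0\bar\lambda/2$. So $k=\bar\lambda+k_\perp\le3k_\perp/\delta_0$, and $Kk_\perp-18k\ge k$. By Lemma 3.2, the drift is at most

$$
-\tfrac14\min(1,\eta D_1)-\eta^2k^2\le-c\,\mathcal L .
$$

In a regular round, $kk_\perp\le2\bar\lambda\varepsilon$. Splitting $N-M$ into blocks along $u$ and its complement gives

$$
D_1\le(\rho-1)^2+\frac{2xb}{1+\lambda}+2b^2+2\varepsilon^2 .
$$

Since $x/(1+\lambda)\le\bar\lambda+|\rho-1|$, we obtain

$$
\mathcal L\le C\big(F+\varphi(b)+\bar\lambda b+\bar\lambda\varepsilon\big).
$$

Now sum the drifts over all rounds. By Lemma 3.3, the terms $264\alpha F'$ cost at most $CpL$ plus half of the gain from the terms $\varphi(b)/24$. Therefore

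$$
\mathbb E\Phi(S_{n+1})-\Phi(S_1)\le-c\sum_i\mathbb E\mathcal L(S_i;A_i)+CpL,
$$

and (A.1) completes the proof. ∎

### A.3 Proof of Lemma 4.1

Let $\mathcal E=\{\Omega:\mathcal L\le1/16\}$. This set has probability at least $1-16t$. Fix $\Omega\in\mathcal E$, write $D=D_1$, and define $\lambda,u,\varepsilon,x,b,\rho$ as before.

By the Eckart–Young theorem, $\sum_{l\ge2}(\lambda_l/(1+\lambda_l))^2\le D$. Hence $\lambda_2\le1/3$ and $\varepsilon\le\frac43k_\perp$. The three blocks of $N-M$ then give

$$
|\rho-1|\le\sqrt D\le\tfrac14,\qquad \frac{xb}{1+\lambda}\le D,\qquad b\le3\sqrt D .
$$

It follows that $\bar\lambda b\le4D$ and $w_\Omega\le C(\bar\lambda+\sqrt D)$. In particular, $w_\Omega(b+\varepsilon)\le C\mathcal L$. Therefore

$$
\operatorname{tr}(\Lambda_\Omega S)\le\frac{\lambda b}{1+\theta_\Omega}+w_\Omega\varepsilon\le C\mathcal L. \tag{A.9}
$$

For $j\in\Omega$ we have $S_{jj}\ge\lambda u_j^2$ and $\beta_j^2\le2xu_j^2+2\beta_{\perp,j}^2$. Thus

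$$
w_\Omega\sum_{j\in\Omega}(\beta_j^2-4S_{jj})_+\le2w_\Omega\big((x-2\lambda)_++b\big)\le C\mathcal L. \tag{A.10}
$$

For the last step, note that $x>2\lambda$ forces $\bar\lambda\le\rho-1\le\sqrt D$. Both $w_\Omega$ and $x$ are then at most $C\sqrt D$.

Write $\gamma=\gamma(16t)$. We claim that

$$
\mathbb E\big[\mathbf 1_{\mathcal E}\mathbf 1\{j\in\Omega\}\,w_\Omega\big]\ge\gamma\qquad\text{for all } j\in J. \tag{A.11}
$$

Since $\Lambda_\Omega\beta=0$, the $j$th diagonal entry of $\mathbb E[\mathbf 1_{\mathcal E}\Lambda_\Omega]$ is at least $\gamma(1-\beta_j^2/\theta)$. On the other hand, $(\Lambda_\Omega)_{jj}\le\mathbf 1\{j\in\Omega\}w_\Omega(1-\beta_j^2/\theta)$. This proves (A.11) unless $\beta_j^2=\theta$. In that case its left side equals $\mathbb E[\mathbf 1_{\mathcal E}w_\Omega]$, and the claim follows from (A.11) for any other index.

Let $\Pi$ be the projection orthogonal to $\beta$. Taking expectations over $\mathcal E$ in (A.9) and (A.10) gives

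$$
\operatorname{tr}(\Pi S)\le Ct/\gamma,\qquad \theta-4\operatorname{tr}S\le Ct/\gamma .
$$

If $Ct/\gamma>\theta/10$, there is nothing to prove. Otherwise, $\|S\|\ge\operatorname{tr}S-\operatorname{tr}(\Pi S)\ge\theta/8$. The lemma follows from $\|S\|\sin^2\angle(\hat u,\beta)\le\operatorname{tr}(\Pi S)$. ∎

### A.4 Proofs of the results in Subsection 4.3

For a matrix $T$, we write $T_O$ for its principal submatrix on $O$.

**Lemma A.1.** *Suppose that $n$ rows with law $\mathcal N(0,\Sigma)$ in dimension $d\le p$ are observed on i.i.d. sets $O_i$, where $I\preceq\Sigma\preceq(1+\kappa)I$. In polynomial time one can compute a matrix $\tilde T\succeq I$ and a membership test for a family $\mathcal G$ such that*

$$
\epsilon_0:=\mathbb P(O\notin\mathcal G)+\mathbb E_O\big[\mathbf 1_{\mathcal G}\|\Delta_O\|_F^2\big],\qquad \Delta_O=\tilde T_O^{-1/2}\Sigma_O\tilde T_O^{-1/2}-I,
$$

*satisfies $\mathbb E\epsilon_0\le Cd^2L/n$.*

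*Proof.* Start from $T_1=I$ and the operator $\mathcal M_0=\mathrm{Id}/(d\kappa^2)$ on symmetric matrices. In round $i$, with $T=T_i$ and $O=O_i$, define

$$
\mathcal A(X)=T_O^{-1/2}X_OT_O^{-1/2},\qquad E=T_O^{-1/2}yy^TT_O^{-1/2}-I,
$$

$$
\sigma=\operatorname{tr}(\mathcal M_{i-1}^{-1}\mathcal A^*\mathcal A),\qquad \omega=\min\Big(1,\frac1{10\sigma}\Big),\qquad \mathcal M_i=\mathcal M_{i-1}+\omega\mathcal A^*\mathcal A .
$$

Let $T_{i+1}$ be the projection of $T+\omega\mathcal M_i^{-1}\mathcal A^*E$ onto $\{X:I\preceq X\preceq(1+\kappa)I\}$ in the norm of $\mathcal M_i$.

The mean of $E$ is $\Delta=\mathcal A(\Sigma-T)$. The quantity $\|T_{i+1}-\Sigma\|^2_{\mathcal M_i}$ is at most one for $i=0$. In round $i$ it increases by at most

$$
\omega\big(\|\Delta\|_F^2-2\langle E,\Delta\rangle+\langle E,\mathcal PE\rangle\big),\qquad \mathcal P=\omega\mathcal A\mathcal M_i^{-1}\mathcal A^*,
$$

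where the inner product is the Frobenius one. The operator $\mathcal P\succeq0$ has trace at most $\omega\sigma\le1/10$. For symmetric $X$ with $\|X\|_F=1$,

$$
\mathbb E\langle X,E\rangle^2\le\|\Delta\|_F^2+2\|I+\Delta\|^2\le4+5\|\Delta\|_F^2 .
$$

The expected increase is thus at most $-\frac12\omega\|\Delta\|_F^2+4\omega\sigma$.

Since $\det\mathcal M_i\ge(1+\omega\sigma)\det\mathcal M_{i-1}$ and $\|\mathcal A\|\le1$, we have $\sum_i\omega\sigma\le Cd^2L$. This bounds $\mathbb E\sum_i\omega\|\Delta\|_F^2$. It also bounds the number of rounds with $\omega<1$, because $\omega\sigma=1/10$ in those rounds. Stop at a uniformly chosen round $i$, put $\tilde T=T_i$, and let $\mathcal G$ consist of the patterns that would receive $\omega=1$. ∎

*Proof of Theorem 4.1.* Let $\pi_j=\mathbb P(j\in\Omega)$. We use the bounds of Laurent and Massart (2000): each of the events $\chi^2_d>d+2\sqrt{dt}+2t$ and $\chi^2_d<d-2\sqrt{dt}$ has probability at most $e^{-t}$.

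For $j\notin J$, the statistics in Steps 1 and 3 are conditionally chi-squared. Hence $\hat J\subseteq J$ with probability at least $1-C/n$. The lower tail bound and a Chernoff bound for $n_j$ show that, with the same probability, every $j\in J\setminus J_1$ is either *rare*, meaning $n\pi_j\le CL$, or satisfies

$$
B_{jj}\le1,\qquad n\pi_jB_{jj}^2\le CL. \tag{A.12}
$$

The losses are bounded, so the exceptional events contribute at most $C/n$.

*The regression test.* Condition on the first two batches, and fix $j$ satisfying (A.12). Write $\Sigma=\Sigma_0$ and $O=\Omega\cap J_1$, and put

$$
q_j(\Omega)=B_{jO}\Sigma_O^{-1}B_{Oj}\le B_{jj},\qquad Q_j=\mathbb E\big[\mathbf 1\{j\in\Omega,\ \Omega\in\mathcal G\}\,q_j(\Omega)\big].
$$

On the rows used for $j$, write $Y_{ij}=\mu_i+\xi_i'$, where $\mu_i=B_{jO_i}\Sigma_{O_i}^{-1}Y_{i,O_i}$. Given the patterns and the $Y_{i,O_i}$, the $\xi_i'$ are independent centered normal variables of variance at most two.

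Let $P$ be the projection onto the span of the regressors. If $j$ is not selected, then

$$
\|\mu\|_2\le\sqrt{2d+9L}+\|P\xi'\|_2+\|(I-P)\mu\|_2,\qquad\text{where } \mathbb E\|P\xi'\|_2^2\le2d .
$$

The variable $\|\mu\|_2^2$ has mean $nQ_j$ and variance at most $3nQ_j$. Using $(t-a)_+\le t^2/(4a)$, we get $\mathbb E(nQ_j/2-\|\mu\|_2^2)_+\le3/2$. So there is a variable $\Xi_j\ge0$ with $\mathbb E\Xi_j\le C(d+L)$ such that

$$
j\notin\hat J\quad\Longrightarrow\quad nQ_j\le\Xi_j+6\|(I-P)\mu\|_2^2. \tag{A.13}
$$

The residual $\mu_i-B_{jJ_1}\phi_i$ has conditional variance at most $B_{jj}\|\Delta_{O_i}\|_F^2$. Hence $\mathbb E\|(I-P)\mu\|_2^2\le nB_{jj}\epsilon_0$. Trivially, also $Q_j\le\pi_jB_{jj}$. Together with (A.12), this gives

$$
\mathbb E\big[nQ_j\mathbf 1\{j\notin\hat J\}\big]\le C(s+L)+6nB_{jj}\min(\epsilon_0,\pi_j)\le C(s+L)+C\sqrt{n\epsilon_0L}.
$$

By Lemma A.1, the mean of the right side is at most $CsL$.

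*The cost of discarding coordinates.* Let $B'$ be the restriction of $B$ to $\hat J\times\hat J$. Patterns that lie outside $\mathcal G$ or contain a rare coordinate have total probability at most $\epsilon_0+CsL/n$.

For any other pattern, put $U=(\Omega\cap J)\setminus J_1$. The laws of $Y_O$ under $B$ and $B'$ agree, so we compare the conditional laws of $Y_U$. Under $B$, the conditional covariance is $I+X$ with $0\preceq X\preceq B_U$. Passing to $B'$ sets to zero the conditional means of the discarded coordinates, and the corresponding rows and columns of $X$. Both covariances dominate $I$. By the triangle inequality and (2.2),

$$
h^2(B';A)\le C\sum_{j\in U\setminus\hat J}q_j(\Omega)+C\|B_U\|_F^2 .
$$

For $j,l$ satisfying (A.12),

$$
\mathbb P(j,l\in\Omega)\,B_{jl}^2\le\sqrt{\pi_j\pi_l}\,B_{jj}B_{ll}\le CL/n .
$$

Summing these bounds gives $\mathbb EH^2(B')\le Cs^2L/n$.

*The last step.* The model on $\hat J$ is correctly specified. By Lemma A.1 or Corollary 4.1, Step 4 estimates $B'$ with squared Hellinger risk at most $Cs^2L/n$. The triangle inequality gives the first claim. For the second, note that $\mathcal L\le Ch^2+\min(1,kk_\perp)$. The last term does not depend on the true parameter, so Corollary 4.1 applied on $\hat J$ bounds it. ∎

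*Proof of Theorem 4.2.* Note that $\gamma\le1$. Put $\bar w_j=\mathbb E[\mathbf 1\{j\in\Omega\}w_\Omega]$. By (A.11), $\pi_j\ge\bar w_j\ge\gamma$ for $j\in J$. So for large $C_2$, no coordinate of $J$ is rare.

Let $\beta'=(\hat u^T\beta)\hat u$ and $\epsilon_1=\|\beta-\beta'\|_2^2$. For large $C_1$, Theorem 4.1 and Lemma 4.1 show that with probability at least $0.98$ we have $\hat J\subseteq J$, the bounds (A.12) hold on $J\setminus\hat J$, and

$$
\epsilon_1\le\frac{Cs^2L}{n\gamma}\le\frac{C\gamma}{C_2}.
$$

Since $\beta'$ is supported on $\hat J$, also $\sum_{j\notin\hat J}\beta_j^2\le\epsilon_1$.

Consider the second pass, in which $O=\Omega\cap\hat J$. For $j\in J\setminus\hat J$, the vector with entries $\beta_j\beta'^T\phi_i$ lies in the span of the regressor. Its difference from $\mu$ has entries $\beta_jr_i$, where

$$
r_i=\beta_{O_i}^T\big(\Sigma_{O_i}^{-1}-\tilde T_{O_i}^{-1}\big)Y_{i,O_i}+(\beta-\beta')_{O_i}^T\tilde T_{O_i}^{-1}Y_{i,O_i}.
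$$

The variable $r_i$ does not depend on $j$. Its conditional variance is at most $2\|\Delta_{O_i}\|_F^2+2\epsilon_1(1+\|\Delta_{O_i}\|_F)$. For large $C_2$, Lemma A.1 and Markov's inequality show that, outside a further event of probability $0.02$,

$$
\sum_{i:\,\Omega_i\in\mathcal G}r_i^2\le\frac{n\gamma}{24},\qquad \epsilon_0+\epsilon_1\le\frac\gamma2 .
$$

In that case $Q_j\ge\beta_j^2(\bar w_j-\epsilon_0-\epsilon_1)\ge\beta_j^2\bar w_j/2$, and hence $6\|(I-P)\mu\|_2^2\le nQ_j/2$. By (A.13) with $d=1$, every coordinate that is still discarded satisfies $n\beta_j^2\bar w_j\le4\Xi_j$, where $\mathbb E\Xi_j\le CL$.

Let $\beta^{\rm out}$ be the part of $\beta$ on the discarded coordinates. By (2.2), removing it costs at most

$$
C\min\big(1,\ w_\Omega\|\beta^{\rm out}_\Omega\|_2^2+\|\beta^{\rm out}_\Omega\|_2^4\big)\le Cw_\Omega\|\beta^{\rm out}_\Omega\|_2^2
$$

in squared Hellinger distance on the pattern $\Omega$. The mean of this bound over $\Omega$ is at most $C\sum_j\Xi_j/n$. Algorithm 2 is then run on at most $s$ coordinates and has risk at most $CsL/n$.

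As in the previous proof, Markov's inequality shows that the final matrix satisfies $R\le CsL/n$ with overall probability at least $0.9$. Since $\gamma(\cdot)$ is nonincreasing, Lemma 4.1 completes the proof. ∎

## References

Balzano, L., Nowak, R. and Recht, B. (2010). Online identification and tracking of subspaces from highly incomplete information. *Allerton Conference*.

Birnbaum, A., Johnstone, I. M., Nadler, B. and Paul, D. (2013). Minimax bounds for sparse PCA with noisy high-dimensional data. *Ann. Statist.* 41.

Borell, C. (1974). Convex measures on locally convex spaces. *Ark. Mat.* 12.

Brennan, M. and Bresler, G. (2019). Optimal average-case reductions to sparse PCA: from weak assumptions to strong hardness. arXiv:1902.07380.

Cai, C., Li, G., Chi, Y., Poor, H. V. and Chen, Y. (2019). Subspace estimation from unbalanced and incomplete data matrices. arXiv:1910.04267.

Cai, T. T., Ma, Z. and Wu, Y. (2013). Sparse PCA: optimal rates and adaptive estimation. *Ann. Statist.* 41.

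Christiano, P. (2014). Online local learning via semidefinite programming. *STOC*.

Cover, T. M. (1991). Universal portfolios. *Math. Finance* 1.

Elsener, A. and van de Geer, S. (2018). Sparse spectral estimation with missing and corrupted measurements. arXiv:1811.10443.

Foygel, R., Salakhutdinov, R., Shamir, O. and Srebro, N. (2011). Learning with the weighted trace-norm under arbitrary sampling distributions. *NeurIPS*.

Hazan, E., Agarwal, A. and Kale, S. (2007). Logarithmic regret algorithms for online convex optimization. *Mach. Learn.* 69.

Hazan, E., Kale, S. and Shalev-Shwartz, S. (2012). Near-optimal algorithms for online matrix prediction. *COLT*.

Jain, P., Kulis, B., Dhillon, I. S. and Grauman, K. (2008). Online metric learning and fast similarity search. *NeurIPS*.

Johnstone, I. M. and Lu, A. Y. (2009). On consistency and sparsity for principal components analysis in high dimensions. *J. Amer. Statist. Assoc.* 104.

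Kelner, J. A., Li, J., Liu, A., Sidford, A. and Tian, K. (2023). Matrix completion in almost-verification time. arXiv:2308.03661.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28.

Lee, H., Song, Q. and Honorio, J. (2023). Support recovery in sparse PCA with non-random missing data. arXiv:2302.01535.

Loh, P.-L. and Wainwright, M. J. (2012). High-dimensional regression with noisy and missing data. *Ann. Statist.* 40.

Lounici, K. (2013). Sparse principal component analysis with missing observations. *High Dimensional Probability VI*. arXiv:1205.7060.

Lovász, L. and Vempala, S. (2006). Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. *FOCS*.

Verchand, K. A., Pensia, A., Haque, S. and Kuditipudi, R. (2026). High-dimensional estimation with missing data: statistical and computational limits. arXiv:2603.16712.

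Yan, Y., Chen, Y. and Fan, J. (2021). Inference for heteroskedastic PCA with missing data. arXiv:2107.12365.

Zhu, Z., Wang, T. and Samworth, R. J. (2019). High-dimensional principal component analysis with heterogeneous missingness. arXiv:1906.12125.
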